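# THE CRITICAL STEPSIZE OF THE BUNDLE METHOD FOR COCOERCIVE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle method for generalized variational inequalities accepts a trial point when it achieves a fraction $m$ of the predicted decrease. We ask how large a constant stepsize $\mu$ this test tolerates when the operator is $\gamma$-cocoercive, the auxiliary function is $\beta$-strongly convex and the oracle errors are summable. The known Lyapunov argument requires $\mu/(\beta\gamma)<2m^2$. We prove that, in the worst case over all Hilbert spaces and all runs with infinitely many serious steps, the critical value of $\mu/(\beta\gamma)$ is asymptotic to $\pi m/\ln(1/m)$ as $m\to0$. The matching examples have a linear operator and an exact oracle. If cuts are kept for a bounded number of serious steps, the method can cycle on a finite-dimensional polyhedral problem. If all cuts are kept, it can diverge to infinity in an infinite-dimensional space.

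**Keywords:** generalized variational inequality; auxiliary problem principle; bundle method; cocoercive operator; critical stepsize.

**2020 AMS Subject Classification:** 49J40; 65K15; 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\varphi$ be a l.s.c. proper convex function with $C\subseteq\operatorname{int}(\operatorname{dom}\varphi)$. Let $F:C\to H$ be cocoercive with modulus $\gamma>0$, that is,
$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2,\qquad\forall\,x,y\in C.$$
We study the problem
$$\text{(P)}\qquad\text{find }x^*\in C\text{ such that }\ \langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall\,x\in C.$$

Cohen's auxiliary problem method [1] uses a stepsize $\mu>0$ and a differentiable function $h$ that is strongly convex with modulus $\beta$. With $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, it reads
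$$x^{k+1}=\operatorname{argmin}_{y\in C}\{\varphi(y)+\langle F(x^k),y-x^k\rangle+\mu^{-1}D(y,x^k)\}.$$
Its classical convergence condition is $t<2$ (see [2]), where, throughout this paper,
$$t=\frac{\mu}{\beta\gamma}.$$

Salmon, Strodiot and Nguyen [3] made the method implementable for nonsmooth $\varphi$. They replace $\varphi$ by a cutting-plane model $\theta\le\varphi$ and refine it until the resulting trial point $y$ satisfies
$$\varphi(x^k)-\varphi(y)-\langle F(x^k),y-x^k\rangle\ge m\big[\varphi(x^k)-\theta(y)-\langle F(x^k),y-x^k\rangle\big],\tag{1.1}$$
where $m\in(0,1)$ is fixed. Shen and Pang [4] extended this test to approximate values and subgradients and analyzed it for stepsizes going to zero. Later work with inexact data includes [5].

How much of the range $t<2$ survives the test (1.1)? When $F=0$, every constant stepsize can be combined with every $m$, see [6, 7]. For $F\neq0$, stepsizes bounded away from zero are considered in [3]. The Lyapunov function used there and in [4] yields the sufficient condition $t<2m^2$ (Remark 2.1), and we know of no better one for this test. For the small values of $m$ customary in bundle methods, this is a severe restriction.

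We answer the question asymptotically. Suppose that (P) has a solution and that the oracle errors are summable. We show that every run with infinitely many serious steps is bounded, and has only solutions as weak limit points, as soon as
$$\Psi(t):=\frac t\pi\operatorname{arsinh}\frac1t+\frac83\,t<m.\tag{1.2}$$
For $m=0.01$ this allows $t=0.002$, which is ten times $2m^2$. We then construct examples which show that the critical value $t^*$ of $t$ satisfies
$$t^*\sim\frac{\pi m}{\ln(1/m)}\qquad(m\to0).\tag{1.3}$$
The formula is the same whether the bundle is emptied after each serious step or, as in [4], no cut is ever discarded. In the latter case our examples are infinite-dimensional.

The origin of the logarithm can be described informally. The test controls the predicted decreases through the sum $-\sum_k\langle F(x^k),x^{k+1}-x^k\rangle$, a discrete line integral of $F$. Convexity of $\varphi$ forces the iterates to move, in mean square, like a path of Hölder exponent $1/2$ over time lags up to $1/t$. This is the borderline exponent in Young's theory of integration [8], and each dyadic range of lags can contribute equally to the integral.

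Two techniques are borrowed. Summing operator inequalities over all time lags and passing to the frequency domain is the multiplier method of Zames and Falb [9], which was brought to the analysis of algorithms in [10]. Cycles built from Fourier modes were used in [11] to disprove convergence of the heavy-ball method.

Section 2 states the algorithm and its basic inequalities. Section 3 proves convergence under (1.2). Section 4 contains the examples and the proof of (1.3).

## 2. The approximate bundle algorithm with a constant stepsize

**Assumption A:**

- $C$ and $\varphi$ are as in Section 1, and (P) has a solution $x^*$;
- $F$ is cocoercive on $C$ with modulus $\gamma>0$;
- $h:H\to\mathbb R$ is continuously differentiable, and strongly convex on $C$ with modulus $\beta>0$;
- at the point $y^i$ the oracle returns a continuous affine function $\ell^i\le\varphi$ whose value $\tilde\varphi^i_y=\ell^i(y^i)$ is at least $\varphi(y^i)-\varepsilon_i$, where $\varepsilon_i\ge0$ and $E:=\sum_i\varepsilon_i<\infty$.

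The geometrically decreasing errors of [4] satisfy the last condition. A parameter $B\in\{0,1,\dots,\infty\}$, called the *memory*, specifies for how many serious steps a cut is kept. The model of [4] corresponds to $B=\infty$.

**Approximate Bundle Algorithm with Memory $B$:**

Choose $x^0\in C$, $m\in(0,1)$ and $\mu>0$. Call the oracle at $y^0=x^0$. Set $\tilde\varphi^0_x=\tilde\varphi^0_y$, $i_0=0$, $k=0$, $i=1$.

*Step 1:* Put $\theta^i=\max\{\ell^j:\ i_{\max\{0,k-B\}}\le j<i\}$, compute
$$y^i=\operatorname{argmin}_{y\in C}\{\theta^i(y)+\langle F(x^k),y-x^k\rangle+\mu^{-1}D(y,x^k)\},\tag{2.1}$$
and call the oracle at $y^i$.

*Step 2:* If
$$\tilde\varphi^k_x-\tilde\varphi^i_y-\langle F(x^k),y^i-x^k\rangle\ge m\big[\tilde\varphi^k_x-\theta^i(y^i)-\langle F(x^k),y^i-x^k\rangle\big],\tag{2.2}$$
make a *serious step*: set $x^{k+1}=y^i$, $\tilde\varphi^{k+1}_x=\tilde\varphi^i_y$, $\theta_k=\theta^i$, $i_{k+1}=i$, and increase $k$ by one. Otherwise the step is *null*.

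*Step 3:* Increase $i$ by one and return to Step 1.

Inequality (2.2) is a rearrangement of the test of [4]. Runs that end in infinitely many null steps are studied in [3] and in [4, Section 2]. We consider the other runs.

**Definition 2.1.** *A number $t>0$ is admissible for $(m,B)$ if, for every $H$ and all data satisfying Assumption A with $\mu=t\beta\gamma$, every infinite sequence $\{x^k\}$ generated by the algorithm is bounded and all its weak limit points solve (P). The supremum of the admissible numbers is denoted by $t^*(m,B)$.*

Since a modulus of cocoercivity can always be decreased, every positive number below an admissible one is admissible.

**Normalization.** Divide $h$ by $\beta$, and multiply $F$, $\varphi$, the cuts and the errors by $\mu/\beta$. Next subtract $F(x^*)$ from $F$, and add the affine function $\langle F(x^*),\cdot-x^*\rangle-\varphi(x^*)$ to $\varphi$ and to the cuts. These operations change neither (P), nor (2.1), nor (2.2). We may therefore assume that
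$$\mu=\beta=1,\qquad\gamma=1/t,\qquad F(x^*)=0,\qquad\varphi\ge\varphi(x^*)=0\ \text{ on }C.\tag{2.3}$$
We write $F_k=F(x^k)$, $p_k=\varphi(x^k)$, $d_k=x^{k+1}-x^k$ and $\varepsilon^k=p_k-\tilde\varphi^k_x$, so that $\varepsilon^k\ge0$ and $\sum_k\varepsilon^k\le E$. Finally, let
$$\Delta_k=p_k-\theta_k(x^{k+1})-\langle F_k,d_k\rangle,\qquad\delta_k=\Delta_k-D(x^{k+1},x^k).$$
Assumption A and (2.3) are in force in the rest of this section.

**Lemma 2.1.** *Let $x^{k+1}$ solve (2.1) for a l.s.c. proper convex model $\theta_k\le\varphi$. Then*
$$D(z,x^{k+1})-D(z,x^k)\le\delta_k+\varphi(z)-p_k+\langle F_k,z-x^k\rangle,\qquad\forall\,z\in C,\tag{2.4}$$
$$D(x^*,x^{k+1})-D(x^*,x^k)\le\delta_k-p_k-t^{-1}\|F_k\|^2,\tag{2.5}$$
$$\Delta_k\ge\delta_k+\tfrac12\|d_k\|^2\ge\|d_k\|^2.\tag{2.6}$$
*If the step passes the test (2.2), then also*
$$m\Delta_k\le p_k-p_{k+1}-\langle F_k,d_k\rangle+\varepsilon^{k+1}.\tag{2.7}$$

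*Proof.* The optimality condition for (2.1) and the inequality $\theta_k\le\varphi$ give
$$\varphi(z)-\theta_k(x^{k+1})+\langle F_k,z-x^{k+1}\rangle+\langle\nabla h(x^{k+1})-\nabla h(x^k),z-x^{k+1}\rangle\ge0.$$
The last inner product equals $D(z,x^k)-D(z,x^{k+1})-D(x^{k+1},x^k)$, which proves (2.4). Taking $z=x^*$ and using cocoercivity gives (2.5). Taking $z=x^k$ gives $\delta_k\ge\frac12\|d_k\|^2$, and (2.6) follows. The test reads
$$(p_k-\varepsilon^k)-(p_{k+1}-\varepsilon^{k+1})-\langle F_k,d_k\rangle\ge m(\Delta_k-\varepsilon^k),$$
and this implies (2.7). ∎

The next two statements are standard arguments, included for completeness.

**Lemma 2.2.** *Let every step of $\{x^k\}$ solve (2.1) for a model as in Lemma 2.1. If $t<2$ and $\theta_k(x^{k+1})=\varphi(x^{k+1})$ for all large $k$, then $\sum\Delta_k<\infty$.*

*Proof.* For large $k$ we have $\Delta_k=p_k-p_{k+1}-\langle F_k,d_k\rangle$. Hence (2.5) gives
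$$D(x^*,x^{k+1})-D(x^*,x^k)\le-\big[\tfrac12\|d_k\|^2+\langle F_k,d_k\rangle+t^{-1}\|F_k\|^2\big].$$
The quadratic form in brackets is positive definite for $t<2$, so $\{d_k\}$ and $\{F_k\}$ are square summable. Since $p_k\ge0$, the claim follows. ∎

**Proposition 2.1.** *If the algorithm generates an infinite sequence $\{x^k\}$ with $\sum\Delta_k<\infty$, then $\{x^k\}$ is bounded and its weak limit points solve (P). If moreover $\nabla h$ is weakly sequentially continuous on $C$, then $\{x^k\}$ converges weakly.*

*Proof.* For a solution $z$, monotonicity of $F$ and (2.4) give $D(z,x^{k+1})\le D(z,x^k)+\delta_k$. Thus $D(z,x^k)$ converges and $\{x^k\}$ is bounded. By (2.5), $p_k\to0$ and $F_k\to0$.

Let a subsequence converge weakly to $\bar x\in C$. Then $\varphi(\bar x)=0$ by weak lower semicontinuity. Along this subsequence,
$$\|F_k-F(\bar x)\|^2\le t\langle F_k-F(\bar x),x^k-\bar x\rangle\to0,$$
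so $F(\bar x)=0$. Hence $\bar x$ solves (P).

If $z,z'$ are weak limit points, then $D(z,x^k)-D(z',x^k)$ converges, and so does $\langle\nabla h(x^k),z-z'\rangle$. Weak continuity yields $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$, whence $z=z'$. ∎

**Remark 2.1.** (a) The Lyapunov argument of [3, 4] amounts to adding $(1+\tau)/m$ times (2.7) to (2.5), with $\tau>0$ small. Up to summable errors, the quantity $D(x^*,x^k)+\frac{1+\tau}{m}p_k$ then decreases by at least
$$\tau\Delta_k+\big[\tfrac12\|d_k\|^2+\tfrac{1+\tau}m\langle F_k,d_k\rangle+t^{-1}\|F_k\|^2\big].$$
The form in brackets is positive semidefinite for some $\tau>0$ exactly when $t<2m^2$. Hence $t^*(m,B)\ge2m^2$.

(b) If $F=\nabla f$ with $f$ convex, then $-\langle F_k,d_k\rangle\le f(x^k)-f(x^{k+1})+\frac t2\|d_k\|^2$. By (2.6) and (2.7), $\sum\Delta_k<\infty$ whenever $t<2m$. The logarithm in (1.3) is therefore caused by operators that are not gradients.

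## 3. Convergence analysis

We shall estimate $-\sum\langle F_k,d_k\rangle$ as a whole, using (2.4) at all earlier iterates. It is convenient to work first with two-sided sequences for which all sums are finite. Assumption A, the normalization (2.3) and the notation $F_k,p_k,d_k$ are retained.

**Assumption B:** The sequences $\{x^k\}_{k\in\mathbb Z}\subseteq C$ and $\{\delta_k\}_{k\in\mathbb Z}\subseteq[0,\infty)$ satisfy:

- $x^k=x^*$ for $k<0$;
- $S:=\sum_k\delta_k<\infty$;
- inequality (2.4) holds for all $k\in\mathbb Z$ and all $z=x^j$ with $j\le k$.

As in Lemma 2.1, the choices $z=x^*$ and $z=x^k$ give
$$\sum_kp_k\le S,\qquad\sum_k\|F_k\|^2\le tS,\qquad\sum_k\|d_k\|^2\le2S.\tag{3.1}$$
For $n\in\mathbb Z$ we may therefore define the absolutely convergent sums
$$V(n)=\sum_k\|x^{k+n}-x^k\|^2,\qquad A(n)=\sum_k\langle F_k,x^{k-n}-x^k\rangle.$$

Let $\hat F(\omega)=\sum_kF_ke^{-\mathrm ik\omega}$ and $\hat d(\omega)=\sum_kd_ke^{-\mathrm ik\omega}$. These are square integrable functions with values in the complexification of $H$. In this section, an integral without limits is taken over $(-\pi,\pi]$ with respect to $d\omega/2\pi$. Put
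$$s=|e^{\mathrm i\omega}-1|,\qquad\hat x=\frac{\hat d}{e^{\mathrm i\omega}-1},\qquad J=\operatorname{Re}\langle\hat F,-\mathrm i\hat x\rangle.$$
The sequence $k\mapsto x^{k+n}-x^k$ has transform $(e^{\mathrm in\omega}-1)\hat x$. The function $s|J|\le\|\hat F\|\,\|\hat d\|$ is integrable, and $|\sin n\omega|\le|n|s$.

**Lemma 3.1.** *Under Assumption B,*
$$-\sum_k\langle F_k,d_k\rangle\le\int s|J|+\frac t2V(1),\tag{3.2}$$
$$\frac12V(n)\le\sum_{l=0}^{n-1}\Big(S+\int J\sin l\omega\Big),\qquad n\ge1.\tag{3.3}$$

*Proof.* Parseval's identity gives $A(n)-A(-n)=2\int J\sin n\omega$. Since $F$ is monotone and $t$-Lipschitz, a shift of the index gives
$$A(n)+A(-n)=-\sum_k\langle F_{k+n}-F_k,x^{k+n}-x^k\rangle\in[-tV(n),0].$$
The left side of (3.2) is $-A(-1)$, so (3.2) follows. We also obtain $A(n)\le\int J\sin n\omega$.

Now add (2.4), with $z=x^j$, over $k=j,\dots,j+n-1$:
$$\tfrac12\|x^{j+n}-x^j\|^2\le D(x^j,x^{j+n})\le\sum_{l=0}^{n-1}\big[\delta_{j+l}+p_j-p_{j+l}+\langle F_{j+l},x^j-x^{j+l}\rangle\big].$$
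When we sum over $j\in\mathbb Z$, the values of $\varphi$ cancel by (3.1). This leaves $\frac12V(n)\le\sum_{l=0}^{n-1}(S+A(l))$, which implies (3.3). ∎

For $\lambda>0$, let $r\in(0,1)$ be defined by $(1-r)^2=\lambda^2r$. Since $|1-re^{\mathrm i\omega}|^2=r(\lambda^2+s^2)$, summation of geometric series gives
$$K_\lambda:=\frac{s^2}{\lambda^2+s^2}=\frac{1-r}{1+r}\sum_{n\ge1}r^n|e^{\mathrm in\omega}-1|^2,\qquad\sum_{l\ge0}r^l\sin l\omega=\frac{\sin\omega}{\lambda^2+s^2}.\tag{3.4}$$
Define
$$T(\lambda)=\int K_\lambda\|\hat x\|^2=\frac{1-r}{1+r}\sum_{n\ge1}r^nV(n).$$
This is finite because $V(n)\le n^2V(1)$.

**Lemma 3.2.** *Under Assumption B, for every $\lambda>0$,*
$$\int\sqrt{K_\lambda}\,|J|\le\sqrt{tS\,T(\lambda)},\qquad\int K_\lambda|J|\le\frac t2T(\lambda).\tag{3.5}$$
*For $\lambda\ge2t$,*
$$tT(\lambda)\le S,\qquad T(\lambda)\le S\Big(\frac2{\lambda\sqrt{\lambda^2+4}}+\frac{\sqrt{2t}}{\lambda^{3/2}}\Big).\tag{3.6}$$

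*Proof.* The first inequality in (3.5) follows from (3.1) and the Cauchy–Schwarz inequality. For the second, write cocoercivity in the form
$$\big\|F_{k+n}-F_k-\tfrac t2(x^{k+n}-x^k)\big\|^2\le\tfrac{t^2}4\|x^{k+n}-x^k\|^2.$$
Sum over $k$, and then over $n$ with the weights in (3.4). By Parseval's identity,
$$\int K_\lambda\big\|\hat F-\tfrac t2\hat x\big\|^2\le\tfrac{t^2}4T(\lambda).$$
Since $\operatorname{Re}\langle\hat x,-\mathrm i\hat x\rangle=0$, we have $|J|\le\|\hat F-\frac t2\hat x\|\,\|\hat x\|$. Another application of the Cauchy–Schwarz inequality completes the proof of (3.5).

For (3.6) we may assume $S>0$, as otherwise all $d_k$ vanish. Put
$$u=\frac{2r}{1-r^2}=\frac2{\lambda\sqrt{\lambda^2+4}}\le\frac1\lambda.$$
By (3.3) and (3.4),
$$T(\lambda)\le\frac{2r}{1+r}\sum_{l\ge0}r^l\Big(S+\int J\sin l\omega\Big)=uS+\frac{2r}{1+r}\int\frac{J\sin\omega}{\lambda^2+s^2}.$$
Here $|\sin\omega|/(\lambda^2+s^2)\le\sqrt{K_\lambda}/\lambda$ and $2r/((1+r)\lambda)=u\sqrt r\le u$. With $y=\sqrt{tT(\lambda)/S}$, the first inequality in (3.5) therefore gives
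$$T(\lambda)\le uS(1+y),\qquad\text{that is,}\qquad y^2\le tu(1+y).$$
If $\lambda\ge2t$, then $tu\le\frac12$, which forces $y\le1$. Consequently $y^2\le2t/\lambda$, and substitution in $T(\lambda)\le uS(1+y)$ proves (3.6). ∎

**Proposition 3.1.** *Under Assumption B, with $\Psi$ as in (1.2),*
$$-\sum_k\langle F_k,d_k\rangle\le\Psi(t)\sum_k\big(\delta_k+\tfrac12\|d_k\|^2\big).$$

*Proof.* We have $s=\frac2\pi\int_0^\infty K_\lambda\,d\lambda$. Since $\frac2\pi\vartheta\le\sin\vartheta$ on $[0,\pi/2]$,
$$\frac2\pi\int_0^{2t}K_\lambda\,d\lambda=\frac{2s}\pi\arctan\frac{2t}s\le\frac{2ts}{\sqrt{4t^2+s^2}}=2t\sqrt{K_{2t}}.$$
Tonelli's theorem and Lemma 3.2 now give
$$\int s|J|\le2t\sqrt{tS\,T(2t)}+\frac t\pi\int_{2t}^\infty T(\lambda)\,d\lambda\le2tS+\frac{tS}\pi\Big(\operatorname{arsinh}\frac1t+2\Big).$$
The right side is at most $\Psi(t)S$, because $2+2/\pi<8/3$. It remains to use (3.2) and $t\le\Psi(t)$. ∎

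We can now prove the convergence theorem, which we state for the original data.

**Theorem 3.1.** *Suppose that Assumption A holds, that $t=\mu/(\beta\gamma)$ satisfies $\Psi(t)<m$, and that the algorithm, with any memory, makes infinitely many serious steps. Then*
$$\frac\beta\mu\sum_{k\ge0}\|x^{k+1}-x^k\|^2\le\frac{\varphi(x^0)-\varphi(x^*)+\langle F(x^*),x^0-x^*\rangle+E+2\Psi(t)\mu^{-1}D(x^*,x^0)}{m-\Psi(t)}.$$
*The sequence $\{x^k\}$ is bounded and its weak limit points solve (P). If $\nabla h$ is weakly sequentially continuous on $C$, in particular if $h$ is quadratic or $\dim H<\infty$, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Normalize as in (2.3), and note that $t<3/8$. Fix $k_0\ge1$. Keep $x^0,\dots,x^{k_0}$ and continue the sequence by exact steps, that is, with $\theta_k=\varphi$ for $k\ge k_0$. For these steps
$$0\le\Delta_k=p_k-p_{k+1}-\langle F_k,d_k\rangle,$$
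so (2.7) holds without an error term. By Lemma 2.2, the sum $\Sigma=\sum_{k\ge0}\Delta_k$ of the modified sequence is finite.

Put $D_0=D(x^*,x^0)$. Extend the sequence by $x^k=x^*$ for $k<0$, and set $\delta_{-1}=D_0$ and $\delta_k=0$ for $k<-1$. Then Assumption B holds. By (2.6) and $\frac12\|d_{-1}\|^2\le D_0$,
$$\sum_{k\in\mathbb Z}\big(\delta_k+\tfrac12\|d_k\|^2\big)\le\Sigma+2D_0.$$
Sum (2.7) over $k\ge0$, recall that $F_k=0$ for $k<0$, and apply Proposition 3.1. We obtain
$$m\Sigma\le p_0+E+\Psi(t)(\Sigma+2D_0).$$
Since $\Sigma$ is finite, the original sequence satisfies
$$\sum_{k=0}^{k_0-1}\Delta_k\le\Sigma\le\frac{p_0+E+2\Psi(t)D_0}{m-\Psi(t)}.$$
Let $k_0\to\infty$. The stated estimate follows from (2.6) after undoing the normalization, and the other assertions follow from Proposition 2.1. ∎

The proof uses only that the models are l.s.c. proper convex minorants of $\varphi$. It therefore also applies when cuts are aggregated.

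## 4. Sharpness of the stepsize condition

In all examples of this section,
$$C=H,\quad h=\tfrac12\|\cdot\|^2,\quad\mu=1,\quad\varepsilon_i=0,\quad F\text{ is linear and }(1/t)\text{-cocoercive}.\tag{4.1}$$
Moreover, $\varphi$ is Lipschitz on $H$ and is affine near every point at which the oracle is called. Thus the oracle has no freedom of choice. We first show how to turn a sequence with stationary increments into a run of the algorithm.

**Assumption C:** Either $I=\mathbb Z$, or $B<\infty$ and $I=\mathbb Z/N\mathbb Z$ with $N\ge B+3$. The operator $G$ is linear and $(1/t)$-cocoercive on a Hilbert space $H_0$, and the sequence $\{z^k\}_{k\in I}\subseteq H_0$ has the following properties:

(C1) $\{Gz^k\}$ is bounded, and $0$ lies in the closed convex hull of $\{z^k\}$;

(C2) for each $n$, the numbers
$$a(n)=-\langle Gz^k,z^{k+n}-z^k\rangle,\qquad b(n)=\langle z^{k+1}-z^k,z^{k+n}-z^k\rangle$$
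do not depend on $k$; we write $c(n)=a(n)-b(n)$;

(C3) $\sup\{c(n):2\le n\le B+1\}<c(1)$, a condition that is void for $B=0$;

(C4) $\alpha:=\sup_nc(n)$ is finite and $a(1)>m\,(b(1)+\alpha)$.

**Lemma 4.1.** *Under Assumption C there are $\kappa>0$ and a solvable problem (P) of the form (4.1) on $H=H_0\oplus\ell^2(I)$ for which the algorithm with memory $B$, started at $(z^0,\kappa e_0)$, alternates null and serious steps and generates*
$$x^k=(z^k,\kappa e_k),\qquad k\ge0.$$
*Here $\{e_k\}$ is the standard basis of $\ell^2(I)$. No $x^k$ solves (P), and $\varphi$ is polyhedral if $I$ is finite.*

*Proof.* We proceed in three steps.

1. *The problem.* Choose $\kappa>0$ so small that
$$c(n)\le c(1)-2\kappa^2\quad(2\le n\le B+1),\qquad a(1)\ge m\,(b(1)+\alpha+3\kappa^2).\tag{4.2}$$
Write points of $H$ as $x=(z,\xi)$, with coordinates $\xi_j(x)$, and put $F(z,\xi)=(Gz,0)$. For all $k\in I$ define $x^k=(z^k,\kappa e_k)$ and
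$$L_k(x)=\langle x^k-x^{k+1}-F(x^k),\,x-x^k\rangle-\alpha,\qquad P_k=L_k+M\xi_k,\qquad Q_k=L_k-M'\xi_k.$$
Here $M=(\alpha+\kappa^2)/\kappa$, and $M'>0$ will be chosen in Step 2. Note that $\alpha\ge c(0)=0$, so $M\ge\kappa$. Let
$$\varphi=\max\Big\{0,\ \sup_{j\in I}P_j,\ \sup_{j\in I}Q_j\Big\}.$$

Direct computation gives
$$L_k(x^k)=-\alpha,\qquad L_k(x^{k+1})=v:=c(1)-\alpha-2\kappa^2,$$
and $L_k(x^{k+n})=c(n)-\alpha-\kappa^2$ if $n\ne0,1$ in $I$. All these values are nonpositive, and (4.2) yields
$$L_j(x^{k+1})\le v-\kappa^2\qquad(k-B\le j<k).\tag{4.3}$$
At $x^k$ the piece $P_k$ equals $\kappa^2$, and all other pieces are nonpositive. The slopes of the pieces are uniformly bounded. Hence $\varphi$ is finite and Lipschitz, and $\varphi=P_k$ near $x^k$.

We also have $L_k(z^j,0)=c(j-k)-\alpha-\kappa^2\le0$, so $L_k(0)\le0$ by (C1). Thus $\varphi(0)=0=\min\varphi$, and $0$ solves (P). The point $x^k$ does not, because
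$$\langle F(x^k),0-x^k\rangle+\varphi(0)-\varphi(x^k)\le-\kappa^2.$$

2. *The null step.* Suppose that $x^k$ has been reached and that the cuts produced so far are $P_0,Q_0,\dots,P_{k-1},Q_{k-1},P_k$. This is true for $k=0$. With $O=\{j:\max\{0,k-B\}\le j<k\}$, the current model is
$$\theta=\max\{P_k,\ P_j,\ Q_j:\ j\in O\}.$$
Put $q(x)=\langle F(x^k),x-x^k\rangle+\frac12\|x-x^k\|^2$, and let $y$ minimize $\theta+q$. By the definition of $L_k$,
$$(L_k+q)(x)=\bar v+\tfrac12\|x-x^{k+1}\|^2,\tag{4.4}$$
where $\bar v=v+q(x^{k+1})$ does not depend on $k$.

Consider $x'=x^{k+1}-\frac\kappa4(0,e_k)$. By (4.4),
$$(P_k+q)(x')=\bar v+\tfrac{\kappa^2}{32}-\tfrac{M\kappa}4\le\bar v-\tfrac{\kappa^2}5.$$
For $j\in O$, (4.3) gives $P_j(x')=Q_j(x')=L_j(x')\le v-\frac34\kappa^2$, while $q(x')=q(x^{k+1})+\frac9{32}\kappa^2$. Therefore
$$(\theta+q)(y)\le(\theta+q)(x')\le\bar v-\kappa^2/5.$$
Since $\theta\ge P_k$, (4.4) gives $\frac12\|y-x^{k+1}\|^2+M\xi_k(y)\le-\kappa^2/5$. As $|\xi_k(y)|\le\|y-x^{k+1}\|$, it follows that
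$$\xi_k(y)\le-\frac{\kappa^2}{5M},\qquad\|y-x^{k+1}\|\le2M.\tag{4.5}$$

We now bound the pieces other than $Q_k$ at $y$.

- The functions $L_j$ and $P_j$ are at most $\kappa^2$ at $x^{k+1}$, and their slopes are bounded independently of $j$ and $M'$.
- For $j\in O$ we have $Q_j(y)\le\theta(y)\le\bar v-q(y)$.
- For $j\in I\setminus(O\cup\{k\})$, the model $\theta$ is nonincreasing in $\xi_j$, and $q$ depends on $\xi_j$ only through the term $\xi_j^2/2$. Hence $\xi_j(y)\ge0$ and $Q_j(y)\le L_j(y)$.

In view of (4.5), there is a constant $\Lambda$, independent of $k$ and $M'$, such that every piece other than $Q_k$ is at most $\Lambda$ at $y$, and
$$L_k(y)\ge-\Lambda,\qquad\varphi(x^k)-\langle F(x^k),y-x^k\rangle\le\Lambda.$$
Fix $M'=5M(2\Lambda+1)/\kappa^2$. Then $Q_k(y)\ge\Lambda+1$, so $\varphi=Q_k$ near $y$ and the oracle returns $Q_k$. The left side of (2.2) is negative. Its right side is nonnegative, since $(\theta+q)(y)\le\theta(x^k)\le\varphi(x^k)$. The step is null.

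3. *The serious step.* The new model $\max\{\theta,Q_k\}$ is at least $\max\{P_k,Q_k\}\ge L_k$. By (4.3), it agrees with $L_k$ at $x^{k+1}$. By (4.4), the next trial point is therefore $x^{k+1}$, where the oracle returns $P_{k+1}$. The left side of (2.2) equals $a(1)$, and the right side equals
$$m\,(\kappa^2-v+a(1))=m\,(b(1)+\alpha+3\kappa^2).$$
By (4.2), the step is serious. This completes the induction. ∎

A simple first application shows that, for every $m<1$, part of the range $t<2$ is lost.

**Proposition 4.1.** *For all $m\in(0,1)$ and all $B\le\infty$, we have $t^*(m,B)\le8m/(1+3m)$.*

*Proof.* Let $8m/(1+3m)<t<2$. Then there is $R>2(2-t)$ with $2t>m(4+3R)$. Take $I=\mathbb Z$, $H_0=\mathbb R\oplus\ell^2(\mathbb Z)$ and $G(\tau,\zeta)=(t\tau,0)$. Let $z^k=((-1)^k,\zeta^k)$, where
$$\zeta^{k+1}-\zeta^k=\sqrt R\,(e_k+e_{k+1}),\qquad\zeta^0+\zeta^1=0.$$
Conditions (C1) and (C2) hold, with
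$$a(n)=t(1-(-1)^n),\qquad b(n)=2(1-(-1)^n)+b_0(n),$$
where $b_0(n)$ equals $-R$, $0$, $2R$, $3R$ for $n<0$, $n=0$, $n=1$, $n\ge2$, respectively. Thus
$$\sup_{n\ge2}c(n)=-3R<-2(2-t)-2R=c(1),\qquad\alpha=R,\qquad b(1)=4+2R.$$
Hence (C3) and (C4) hold. The run given by Lemma 4.1 is unbounded, so $t$ is not admissible. ∎

To obtain the logarithm, we let $G$ rotate a wide band of frequencies.

**Proposition 4.2.** *Let $m\in(0,1)$ and $t>0$ satisfy*
$$m\le(1-\sigma)\,\frac t\pi\,\ln\frac{\sigma^2}{4t}\tag{4.6}$$
*for some $\sigma\in(0,\frac12]$.*

*(a) For every $B\le\infty$ there is a solvable problem of the form (4.1), on a separable Hilbert space, with a run for which $\|x^k\|\to\infty$.*

*(b) For every $B<\infty$ there is a solvable finite-dimensional problem of the form (4.1), with polyhedral $\varphi$, and a run for which $\{x^k\}$ is periodic and contains no solution.*

*Proof.* Put $r=1-\sigma$ and $\eta=2t/\sigma$. By (4.6), $4t<\sigma^2$, and so $\eta<\sigma$. With $s=|e^{\mathrm i\omega}-1|$ as before, define on $(-\pi,\pi]$
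$$f(\omega)=\sigma\sum_{n\in\mathbb Z}r^{|n|}e^{\mathrm in\omega}=\frac{(1+r)\sigma^2}{\sigma^2+rs^2},\qquad\chi(\omega)=\max\Big\{0,\,1-\frac{|\omega|}\eta\Big\}.$$
In case (a), let $I=\mathbb Z$ and $d\rho=d\omega/2\pi$. In case (b), let $I=\mathbb Z/N\mathbb Z$ with $N$ large, and let $\rho$ give mass $1/N$ to each nonzero multiple of $2\pi/N$ in $(-\pi,\pi]$.

Let $H_0$ be $L^2(\rho;\mathbb C)$, regarded as a real Hilbert space. Let $G$ be multiplication by the function $g$, and define $g$ and $z^k$ by
$$g(\omega)=\frac t2(1-\mathrm i\operatorname{sgn}\omega)\,\mathbf 1_{\{|\omega|>\eta\}},\qquad z^k(\omega)=\frac{e^{\mathrm ik\omega}-\chi(\omega)}{e^{\mathrm i\omega}-1}\sqrt{f(\omega)}.$$
Each $z^k$ is a bounded function. Since $|g|^2=t\operatorname{Re}g$, the operator $G$ is $(1/t)$-cocoercive. Since $g\chi=0$, the norm $\|Gz^k\|$ is constant and (C2) holds, with
$$a(n)=\frac t2\int_{|\omega|>\eta}\big(1-\cos n\omega+\sin n|\omega|\big)\frac f{s^2}\,d\rho.$$
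Moreover, writing $R(l)=\int f\cos l\omega\,d\rho$, we have
$$b(n)=\sum_{l=0}^{n-1}R(l),\qquad b(-n)=-\sum_{l=1}^nR(l)\qquad(n\ge0).$$

1. *Estimates of $a$.* In case (a), using $f\le2$,
$$\sup_n|a(n)|\le3t\int_{|\omega|>\eta}\frac{d\rho}{s^2}=\frac{3t}{2\pi}\cot\frac\eta2\le\frac{3t}{\pi\eta}<\frac\sigma2.$$
On $(0,\pi)$ we have $\sin\omega\,d\omega=s\,ds$, $s\le\omega$ and $f\ge(1+r)(1-s^2/\sigma^2)$. Hence
$$a(1)\ge\frac{t(1+r)}{2\pi}\int_\eta^\sigma\Big(1-\frac{s^2}{\sigma^2}\Big)\frac{ds}s>\Big(1-\frac\sigma2\Big)\frac t\pi\Big(\ln\frac{\sigma^2}{2t}-\frac12\Big).$$
Since $\ln2>\frac12$ and $1-\frac\sigma2\ge(1-\sigma)(1+\frac\sigma2)$, condition (4.6) now gives
$$\sup_n|a(n)|<\frac\sigma2,\qquad a(1)>m\Big(1+\frac\sigma2\Big).\tag{4.7}$$
In case (b), the quantities $\int_{|\omega|>\eta}s^{-2}d\rho$ and $a(1)$ are Riemann sums of bounded piecewise continuous functions. They converge to their values in case (a), so (4.7) holds for large $N$.

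2. *Estimates of $b$.* In case (a), $R(l)=\sigma r^{|l|}$. Thus $b(n)=1-r^n$ and $b(-n)=-r(1-r^n)$ for $n\ge0$, and so
$$b(1)\le\sigma,\qquad b(n)\ge-r\quad\text{for all }n.\tag{4.8}$$
In case (b), for $0\le l,n\le N$,
$$R(l)=\sigma\frac{r^l+r^{N-l}}{1-r^N}-\frac{1+r}N,\qquad-b(-n)=r\,\frac{1-r^n}{1-r^N}+\frac{r^{N-n}-r^N}{1-r^N}-\frac{(1+r)n}N.$$
The middle term of the last expression is at most $n/N$, by convexity in $n$. Hence $b(-n)\ge-r$, and this extends to all $n$ by periodicity. Also $b(1)=R(0)\le\sigma$ for large $N$. So (4.8) holds in both cases.

3. *Verification of Assumption C.* By (4.7) and (4.8),
$$b(1)+\alpha\le\sigma+r+\frac\sigma2=1+\frac\sigma2,$$
which gives (C4). In case (a), for $n\ge2$,
$$c(n)-c(1)\le\sup_l|a(l)|-(b(n)-b(1))\le\frac{3t}{\pi\eta}-r\sigma<0.$$
This is (C3). In case (b), condition (C3) involves finitely many values $c(n)$. Each converges to its value in case (a), so (C3) holds for large $N$.

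The Fourier coefficients of $\chi$ are $w_0=\eta/2\pi$ and $w_n=(1-\cos n\eta)/(\pi\eta n^2)$ for $n\ne0$. They are nonnegative and sum to $\chi(0)=1$. In case (a),
$$\|z^{\pm n}-z^0\|^2=\sum_{l=1}^n(2b(l)-b(1))\sim(2-\sigma)n\qquad(n\to\infty),\tag{4.9}$$
while in case (b) the sequence $\{z^n\}$ is periodic. In both cases $\sum_{n\in\mathbb Z}w_nz^n$ converges absolutely in $H_0$. Its sum is $0$ by the definition of $z^n$, and (C1) follows.

Lemma 4.1 now gives (b), and together with (4.9) it gives (a). ∎

We are ready for the main result. Note that $\Psi$ is an increasing bijection of $(0,\infty)$.

**Theorem 4.1.** *For every $m\in(0,1)$ and every $B\in\{0,1,\dots,\infty\}$,*
$$\max\{2m^2,\ \Psi^{-1}(m)\}\le t^*(m,B)\le\frac{8m}{1+3m}<2.$$
*Moreover, uniformly in $B$,*
$$\lim_{m\to0}\ \frac{\ln(1/m)}m\;t^*(m,B)=\pi.$$

*Proof.* The inequalities follow from Remark 2.1(a), Theorem 3.1 and Proposition 4.1.

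Fix $\tau>0$ and put $t_m=\tau m/\ln(1/m)$. Then $t_m\ln(1/t_m)/m\to\tau$ as $m\to0$. If $\tau<\pi$, then $\Psi(t_m)/m\to\tau/\pi<1$, and $t_m$ is admissible for small $m$ by Theorem 3.1. If $\tau>\pi$, fix $\sigma\in(0,\frac12]$ with $(1-\sigma)\tau>\pi$. Then (4.6) holds with $t=t_m$ for small $m$, and $t_m$ is not admissible by Proposition 4.2. Neither smallness condition involves $B$. ∎

**Remark 4.1.** The restriction $B<\infty$ in Proposition 4.2(b) is necessary. If all cuts are kept and the oracle is exact, the model is exact at every point visited before. For $t<2$, Lemma 2.2 and Proposition 2.1 then rule out a cycle of non-solutions. We have not determined the critical stepsize in a fixed finite dimension, nor the exact value of $t^*(m,B)$ for a fixed $m$.
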